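\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tp}{\theta_{\mathrm{p}}}
\newcommand{\tw}{\theta_{\mathrm{w}}}

\title{Optimal Numbers of Random Features in Classification:\\ The Role of the Mass near the Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

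\begin{abstract}
We determine how many random features the support vector machine (SVM) and logistic regression need to learn at rate $O(1/\sqrt n)$. For the SVM the answer depends on the regularity $r$ of the target $f$, on the capacity exponent $\gamma$ of the kernel, and on the exponent $a\ge0$ in $P(|yf(x)-1|\le t)=O(t^a)$. We prove that the necessary and sufficient number of plainly sampled features is of order
\[
n^{\frac1{1+a}\min\left\{1,\ \frac{1+a\gamma(r-1/2)}{1+(2r-1)(1-\gamma)}\right\}},
\]
with no logarithmic gap. In particular, $O(\sqrt n)$ features suffice whenever the margin $yf(x)$ has a bounded density near $1$. This includes the worst regularity $r=1/2$, where earlier bounds ask for $n$ features. We also find the optimal count for logistic regression and, up to a logarithm, the optimal counts over all ways of selecting features. The case $a=0$ is the setting of Li (2021), whose main theorem asserts that $n^{1/(2r)}\log n$ features always suffice. We show that this assertion fails for every $r>1/2$, even for the Gaussian kernel, and our result gives its sharp replacement.
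\end{abstract}

\section{Introduction}
Kernel classifiers have a mature statistical theory \citep{steinwart2008}, but training them on $n$ examples involves an $n\times n$ Gram matrix. Random Fourier features (RFFs), due to \citet{rahimi2007}, replace the kernel machine by a linear model in $s$ random basis functions. Storage then scales as $ns$ and training time roughly as $ns^2$. The value of the method therefore depends on how small $s$ can be before accuracy suffers.

For the squared loss, \citet{rudi2017} prove that $\sqrt n\log n$ features preserve the $O(1/\sqrt n)$ learning rate. Later work removes the logarithm \citep{lanthaler2023}, derives exact scaling laws under concentration assumptions on the features \citep{defilippis2024}, and treats misspecified targets \citep{wang2026}. \citet{wangfeng2024} carry the feature counts of \citet{rudi2017} over to Lipschitz losses whose risk is locally strongly convex.

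For a general Lipschitz loss, and for the hinge loss in particular, the standard guarantee needs about $n$ plainly sampled features \citep{rahimi2008,bach2017,li2021towards}. Smaller counts rely on leverage score sampling \citep{bach2017,sun2018,li2021towards}. Our starting point is the main theorem of \citet{li2021sharp}, which states that $n^{1/(2r)}\log n$ plain features are enough if the target has regularity $r\in[1/2,1]$. That paper leaves open whether any saving is possible when $r=1/2$.

These bounds for general Lipschitz losses control the excess risk by the $L_2$ error of an approximation to the target. However, the hinge loss is linear away from its kink, so the error averages out everywhere except on examples close to the margin. To use this fact one has to know that the error does not concentrate on those examples. We construct an approximation with this property and obtain the following results.
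\begin{itemize}
\item Theorem~\ref{thm:main} bounds the excess risk of the usual RFF estimator, for every convex Lipschitz loss, in terms of how much the slope of the loss varies near the target. For the SVM with bounded margin density it gives the $O(1/\sqrt n)$ rate with $O(\sqrt n)$ plain features, for every $r\ge1/2$ and every spectrum. The count falls further under regularity and spectral decay (Corollary~\ref{cor:plain}). With no margin condition, $o(n)$ features still suffice for each fixed problem (Corollary~\ref{cor:any}).
\item Theorem~\ref{thm:oracle} gives a similar guarantee against an arbitrary comparator, so no risk minimizer has to exist. For every distribution, almost every rescaling of every comparator satisfies the margin condition (Corollary~\ref{cor:generic}).
\item Theorem~\ref{thm:lower} gives matching lower bounds for all values of $(r,\gamma,a)$. This settles the case $r=1/2$, where the SVM needs $\Theta(n^{1/(1+a)})$ plain features.
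\item Proposition~\ref{prop:gauss} shows that Theorem~1 of \citet{li2021sharp} does not hold as stated when $r>1/2$. The correct count in its setting is $n^{1/(1+(2r-1)(1-\gamma))}$. Table~\ref{tab} compares our counts with the valid earlier ones.
\end{itemize}

\section{Background}
\subsection{Supervised Learning with Kernels}
We observe $n$ independent examples $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\mathcal Y$ with marginal $P_x$. The space $L_2(P_x)$ is assumed separable, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote its norm and inner product. For a measurable loss $l:\mathcal Y\times\mathbb R\to\mathbb R_+$ with $\E\,l(y,0)<\infty$, the learning risk of $f$ is $\cE(f)=\E\,l(y,f(x))$. The main examples have $\mathcal Y=\{-1,1\}$: the hinge loss $(1-yu)_+$ and the logistic loss $\log(1+\ee^{-yu})$.

Let $\cH$ be the reproducing kernel Hilbert space of a kernel $k$, and let $\fH$ be a minimizer of $\cE$ over $\cH$ when there is one. The excess risk of $f$ is $\cE(f)-\cE(\fH)$.

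\subsection{Random Fourier Features}
We consider kernels of the form
\begin{equation}\label{eq:kernel}
k(x,x')=\int_{\mathcal V}\psi(v,x)\psi(v,x')\,dp(v),
\end{equation}
where $p$ is a probability measure, and write $\psi_v=\psi(v,\cdot)$. Fourier features are the case $\psi((w,b),x)=\sqrt2\cos(w^\top x+b)$. The space $\cH$ consists of the functions $\int h(v)\psi_v\,dp(v)$ with $h\in L_2(p)$, and the norm of such a function is the least possible $\|h\|_{L_2(p)}$ \citep{bach2017}.

Given a positive density $q$ with respect to $p$, draw $v_1,\dots,v_s$ independently from $q\,dp$, and independently of the data. Let $\phi_{q,s}(x)\in\mathbb R^s$ have entries $(s\,q(v_i))^{-1/2}\psi(v_i,x)$. The RFF estimator with penalty $\nu>0$ is
\begin{equation}\label{eq:est}
\tilde f^\nu=\phi_{q,s}^\top\tilde\beta^\nu,\qquad
\tilde\beta^\nu=\argmin_{\beta\in\mathbb R^s}\ \frac1n\sum_{i=1}^n l\big(y_i,\phi_{q,s}(x_i)^\top\beta\big)+\nu\|\beta\|_2^2 .
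\end{equation}
The choice $q=1$ is called \emph{plain RFF}.

\subsection{Integral Operator \& Leverage Score Sampling}
The integral operator of $k$ on $L_2(P_x)$ is $L=\int\psi_v\otimes\psi_v\,dp(v)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. We assume $L\neq0$. For $\lambda>0$, the leverage score and the effective dimension are
\[
\tau_\lambda(v)=\langle\psi_v,(L+\lambda I)^{-1}\psi_v\rangle,\qquad
d(\lambda)=\int\tau_\lambda\,dp=\sum_j\frac{\mu_j}{\mu_j+\lambda}.
\]
By \emph{leverage weighted RFF} we mean the choice $q_\lambda=\frac12+\frac{\tau_\lambda}{2d(\lambda)}$. This is the density of \citet{bach2017}, mixed with the plain one so that the weighted features stay bounded.

\section{Main Results}
We first bound the excess risk over $\fH$. We then allow arbitrary comparators, and finally show that the feature counts cannot be lowered.

\subsection{$O(1/\sqrt n)$ Learning Rate}
We use the assumptions of \citet{li2021sharp}, with convexity of the loss added.
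\begin{itemize}
\item[A.1] The kernel has the form \eqref{eq:kernel}, with $\psi$ jointly measurable and $|\psi|\le\kappa$.
\item[A.2] For every $y$, the function $l(y,\cdot)$ is convex and $M$-Lipschitz.
\item[A.3] The minimizer $\fH$ exists, and $\fH=L^rg$ with $r\in[1/2,1]$ and $\|g\|\le R$.
\end{itemize}
Throughout the paper we write
\[
\varrho=2r-1,\qquad B=\kappa^{\varrho}R,\qquad
\chi(m,\lambda)=B^2\min\Big\{1,\frac{2d(\lambda)}{m}\Big\}^{\varrho}.
\]
The loss enters our bounds through the following quantity, in which $l'_\pm$ are the one-sided derivatives in the second argument.

\begin{defn}[Slope profile]
For a function $f$ and $t\ge0$, let
\[
\omega_f(t)=\E\big[l'_+(y,f(x)+t)-l'_-(y,f(x)-t)\big],\qquad
\Lambda_f(t)=\int_0^\infty\omega_f(u)\,\ee^{-u/t}\,du,
\]
with $\Lambda_f(0)=0$.
\end{defn}
We always have $\omega_f\le2M$. For the hinge loss, $\omega_f(t)=P(|yf(x)-1|\le t)$ is the mass within distance $t$ of the margin. For the logistic loss, $\omega_f(t)\le t/2$.

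\begin{theorem}\label{thm:main}
Assume A.1--A.3. Let $\delta\in(0,1)$, $J=\lceil8\log(2/\delta)\rceil$, $s\ge2J$ and $m=\lfloor s/(2J)\rfloor$. Compute $\tilde f^\nu$ with plain RFF and $\nu=(M\kappa/B)\sqrt{\log(2/\delta)/n}$. Fix any $\lambda>0$, put $\chi=\chi(m,\lambda)$, and fix any $t\ge50\kappa\sqrt{\chi/m}$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cE(\tilde f^\nu)-\cE(\fH)\le19\,\Lambda_{\fH}(t)+\frac{180M\lambda\chi}{t}+256M\kappa B\sqrt{\frac{\log(2/\delta)}n}.
\end{equation}
If every $l(y,\cdot)$ has an $H$-Lipschitz derivative, the first two terms can be replaced by $48H\kappa^2\chi(m,\kappa^2/m)/m$.
\end{theorem}

The parameters $\lambda$ and $t$ appear only in the bound. The estimator therefore needs no knowledge of the spectrum or of the slope profile. Note also that no condition such as $s\gtrsim1/\lambda$ is imposed. This matters, because the best $\lambda$ can be far below $1/s$, where the empirical integral operator need not concentrate.

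The proof splits the approximation error in two. One part has squared $L_2$ norm of order $\lambda\chi$. The other part has size of order $\kappa\sqrt{\chi/m}$ at each point $x$, so it costs little when few examples are near the margin. We first record what the theorem gives when nothing is known about the profile.

\begin{cor}\label{cor:any}
In the setting of Theorem~\ref{thm:main}, there is a universal constant $C$ such that, with probability at least $1-\delta$,
\[
\cE(\tilde f^\nu)-\cE(\fH)\le CM\kappa B\bigg[\frac1{\sqrt m}\Big(\frac{d(\kappa^2/m)}m\Big)^{r-1/2}+\sqrt{\frac{\log(2/\delta)}n}\,\bigg].
\]
Moreover, for each fixed problem and $\delta$, some sequence $s_n=o(n)$ gives the rate $O(1/\sqrt n)$, even if $r=1/2$.
\end{cor}
\begin{proof}
Take $\lambda=\kappa^2/m$ and the least admissible $t$, and use $\Lambda_{\fH}(t)\le2Mt$. The second claim is proved in Appendix~\ref{app:main}.
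\end{proof}

To obtain explicit counts we parametrize the profile and the spectrum.
\begin{itemize}
\item[A.4] There are $a\ge0$ and $G>0$ with $\omega_{\fH}(t)\le Gt^a$ for all $t>0$.
\item[A.5] There are $\gamma\in(0,1]$ and $Q>0$ with $d(\lambda)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.
\end{itemize}
Every problem satisfies these with $a=0$, $G=2M$, $\gamma=1$ and $Q=\kappa^2$. For the SVM, A.4 holds with $a=1$ if $y\fH(x)$ has a bounded density near $1$. It differs from the noise conditions of Massart and Tsybakov, which concern the distance of $P(y=1\mid x)$ from $1/2$. Define
\[
\theta_0=1+\varrho(1-\gamma),\qquad
\tp=\max\Big\{1,\frac{\theta_0}{1+a\gamma\varrho/2}\Big\},\qquad
\tw=\max\Big\{1,\frac2{\gamma(2+a)}\Big\}.
\]
Checking the two cases of the maximum shows that
\begin{equation}\label{eq:fix}
\tp=1+\varrho\,\big(1-\gamma-a\gamma\tp/2\big)_+ .
\end{equation}
In the next two statements, $O(\cdot)$ hides only $\delta$ and the constants in the assumptions.

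\begin{cor}\label{cor:plain}
Under A.1--A.5, the estimator of Theorem~\ref{thm:main} satisfies, with probability at least $1-\delta$,
\[
\cE(\tilde f^\nu)-\cE(\fH)=O\big(s^{-(1+a)\tp/2}+n^{-1/2}\big).
\]
Hence $s\asymp n^{1/((1+a)\tp)}$ plain features give the rate $O(1/\sqrt n)$. For the logistic loss the bound is $O(s^{-\theta_0}+n^{-1/2})$, and $s\asymp n^{1/(2\theta_0)}$ features suffice.
\end{cor}
\begin{proof}
Let $\lambda=m^{-1-a\tp/2}$. By A.5 and \eqref{eq:fix},
\[
\chi/m=O\big(m^{-1}\min\{1,m^{\gamma+a\gamma\tp/2-1}\}^\varrho\big)=O(m^{-\tp}).
\]
So $t=Cm^{-\tp/2}$ is admissible for a large constant $C$. Both $\lambda\chi/t$ and $\Lambda_{\fH}(t)\le G\,\Gamma(1+a)\,t^{1+a}$ are $O(m^{-(1+a)\tp/2})$. For the logistic loss, use $H=1/4$ and $\chi(m,\kappa^2/m)/m=O(m^{-\theta_0})$.
\end{proof}

Consider the SVM with $a=1$. Since $\tp\ge1$, the count never exceeds $\sqrt n$, so the feature matrix has $O(n\sqrt n)$ entries. For $r=1$ the exponent is $\min\{\frac12,\frac{2+\gamma}{4(2-\gamma)}\}$, which tends to $1/4$ as $\gamma\to0$. Larger $a$ gives arbitrarily small powers of $n$. If $|y\fH(x)-1|>t_0$ almost surely for some $t_0>0$, then $\Lambda_{\fH}(t)\le t\,\ee^{-t_0/t}$. Taking $t=t_0/\log n$ and $\lambda=1/n$ in \eqref{eq:main} then shows that $O(\log^2n)$ plain features suffice.

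For leverage weighted RFF, we combine the slope profile with the approximation theorem of \citet{bach2017}.

\begin{prop}\label{prop:lev}
Assume A.1--A.5 and $s\ge2$. Use leverage weighted RFF with $\lambda=(C_0\log s/s)^{1/\gamma}$, where $C_0=C_0(Q,\delta)$ is large enough, and take $\nu$ as in Theorem~\ref{thm:main}. With probability at least $1-\delta$,
\[
\cE(\tilde f^\nu)-\cE(\fH)=O\Big((\log s/s)^{\frac{1+a}{\gamma(2+a)}}+n^{-1/2}\Big).
\]
For the logistic loss the first term can be replaced by $(\log s/s)^{1/\gamma}$.
\end{prop}

The better of the two sampling schemes thus needs $O(n^{1/((1+a)\tw)}\log n)$ features. When $\gamma(2+a)\ge2$ we have $\tp=\tw=1$. In that range, Theorem~\ref{thm:lower} shows that no selection rule beats plain sampling for the SVM in the worst case.

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcc}
\toprule
\textsc{sampling scheme}&\textsc{setting}&\textsc{this work}&\textsc{earlier estimates}\\
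\midrule
\textsc{plain rff}&hinge, $a=0$&$n^{1/\theta_0}$&$n^{(1+\gamma\varrho)/(2r)}$\\
&hinge, $a=1$, $r=1/2$&$n^{1/2}$&$n$\\
&hinge, any $a$&$n^{1/((1+a)\tp)}$&$n^{(1+\gamma\varrho)/(2r)}$\\
&logistic&$n^{1/(2\theta_0)}$&$n^{(1+\gamma\varrho)/(4r)}$\\
\midrule
\textsc{best scheme}&hinge, any $a$&$n^{1/((1+a)\tw)}$&$n^{\gamma}$\\
&logistic&$n^{\gamma/2}$&$n^{\gamma/2}$\\
\bottomrule
\end{tabular}
\caption{Number of features for the rate $O(1/\sqrt n)$, with $\varrho=2r-1$. Our counts are optimal up to constants in the first block and up to one logarithm in the second. Logarithms are omitted in the last column.}\label{tab}
\end{table}

\subsubsection{Comparison with Existing Sharpest Results}
For plain sampling, the analysis of \citet{rudi2017} gives $L_2$ accuracy $\lambda^r$ with about $\lambda^{-1-\gamma\varrho}$ features. The same budget appears in \citet{wangfeng2024} and \citet{wang2026}. Those papers use curvature of the risk to prove statistical rates faster than $1/\sqrt n$, which we do not pursue. For leverage sampling, \citet{bach2017} gives accuracy $\sqrt\lambda$ with about $\lambda^{-\gamma}$ features. The last column of Table~\ref{tab} converts these estimates into feature counts, bounding the hinge risk by the $L_2$ error and the logistic risk by its square.

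Our exponents for the hinge loss are strictly smaller whenever $a>0$. The identity $(1+\gamma\varrho)\theta_0=2r+\varrho^2\gamma(1-\gamma)$ shows that, for $r>1/2$ and $\gamma<1$, the plain exponents are also strictly smaller when $a=0$ and for the logistic loss. For $a\ge1$ and for the logistic loss, our plain counts are below even the count $n^{1/(2r)}\log n$ asserted by \citet{li2021sharp}. The special case $r=1$, $a=0$ has a counterpart for Nystr\"om mean embeddings, where \citet{chatalic2022} obtain the exponent $1/(2-\gamma)$ up to logarithms.

Several ingredients of the proof come from elsewhere. The orders $s^{-1/2}$ for Lipschitz losses and $s^{-1}$ for smooth losses are familiar from Maurey's sampling argument \citep[see][]{shalev2010}. Our approximation uses control variates fitted on a split sample, in the spirit of \citet{oates2017}, and a leave-one-out identity as in \citet{mourtada2022}. The way the mass near a threshold converts pointwise and $L_2$ errors into risk parallels the comparison inequalities of \citet{audibert2007}. Pointwise concentration of sampled combinations underlies the margin bounds of \citet{schapire1998}, and small feature counts for the misclassification error are known under a hard margin or a strong low-noise condition \citep{balcan2006,yashima2021}. Density assumptions that smooth the hinge risk are standard for the linear SVM \citep{koo2008}. To our knowledge, the two-part error decomposition (Theorem~\ref{thm:approx}), the resulting dependence on $(r,\gamma,a)$ and its optimality are new.

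\subsection{Arbitrary Comparators}
If $\cH$ is dense in $L_2(P_x)$, the hinge risk often has no minimizer in $\cH$. When it has one, that minimizer equals $\pm1$ wherever $P(y=1\mid x)\notin\{0,\frac12,1\}$, which typically forces $a=0$. For such kernels it is more natural to compete with any function of bounded norm. Our approximation is unbiased, and this yields such a guarantee in expectation. We write $\bE$ for the expectation over the features and the training set.

\begin{theorem}\label{thm:oracle}
Assume A.1 and A.2. Let $f=L^rg$ be any function with $r\in[1/2,1]$, $\|g\|\le R$ and $\omega_f(u)\le Gu^a$ for all $u>0$, where $a\in[0,1]$. Use plain RFF with $s\ge2$ and $\nu=M\kappa/(B\sqrt n)$, and let $m=\lfloor s/2\rfloor$. For every $\lambda>0$ and $t\ge50\kappa\sqrt{\chi/m}$, where $\chi=\chi(m,\lambda)$,
\[
\bE\,\cE(\tilde f^\nu)-\cE(f)\le2Gt^{1+a}+\frac{12M\lambda\chi}t+\frac{18M\kappa B}{\sqrt n}.
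\]
\end{theorem}

Under A.5, the choices made in Corollary~\ref{cor:plain} again give $O(s^{-(1+a)\tp/2}+n^{-1/2})$. Among comparators, the case $a=1$ is typical in the following sense.

\begin{cor}\label{cor:generic}
Assume A.1, and let $l$ be the hinge loss and $P$ be arbitrary. Let $B>0$, $\|f\|_\cH\le B/2$ and $\varepsilon\in(0,1)$. There is a set of $c\in[1,2]$, of Lebesgue measure at least $1-\varepsilon$, on which plain RFF with $\nu=\kappa/(B\sqrt n)$ satisfies
\[
\bE\,\cE(\tilde f^\nu)\le\cE(cf)+C\Big(\frac{\kappa^2B^2}{\varepsilon s}+\frac{\kappa B}{\sqrt n}\Big)
\]
for all $n$ and all $s\ge2$. Here $C$ is universal.
\end{cor}
\begin{proof}
Let $\mathsf M(u)=\sup_{t>0}P(|yf(x)-u|\le t)/(2t)$. By the Hardy--Littlewood maximal inequality, the set $\{\mathsf M>K\}$ has measure at most $3/K$. Since $u\mapsto1/u$ is $4$-Lipschitz on $[1/2,1]$, we have $\mathsf M(1/c)\le12/\varepsilon$ for all $c\in[1,2]$ outside a set of measure at most $\varepsilon$. For these $c$, $\omega_{cf}(t)\le24t/\varepsilon$. Apply Theorem~\ref{thm:oracle} to $cf$ with $r=1/2$, $a=1$ and $t=50\kappa B/\sqrt m$, and let $\lambda\to0$.
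\end{proof}

\subsection{Lower Bounds}
The following bounds apply to every linear combination of the features. They therefore hold for all sample sizes, penalties and training algorithms.

\begin{theorem}\label{thm:lower}
Let $r\in[1/2,1]$, $\gamma\in(0,1]$ and $a\ge0$. There is $c=c(a,\gamma)>0$ with the following property. For every $s\ge1$, each statement below holds for some binary classification problem with the hinge loss that satisfies A.1--A.5 with $\kappa=3$, $M=1$, $R=7$, $G=2^a$ and $Q=19$.
\begin{itemize}
\item[(i)] With probability at least $3/4$, every function in the span of $s$ plain features has excess risk at least $c\,s^{-(1+a)\tp/2}$.
\item[(ii)] Every function in the span of any $s$ features, however they are selected, has excess risk at least $c\,s^{-(1+a)\tw/2}$.
\end{itemize}
For the logistic loss under A.1--A.3 and A.5, the same statements hold with the bounds $c\,s^{-\theta_0}$ and $c\,s^{-1/\gamma}$.
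\end{theorem}

So every count in the third column of Table~\ref{tab} is necessary for a guarantee that is uniform over the class. The examples use finite families of bounded features. Their use of many noisy copies of one signal goes back to the lower bounds of \citet{shalev2010}. The same obstruction occurs for the standard Fourier features.

\begin{prop}\label{prop:gauss}
Consider the hinge loss and $k(x,x')=\exp(-\|x-x'\|_2^2/2)$, with features $\sqrt2\cos(w^\top x+b)$, where $w$ is standard normal and $b$ is uniform on $[0,2\pi]$. For every $s$ there are a dimension $D$ and a distribution on $\mathbb R^D\times\{-1,1\}$ with two properties. First, A.3 holds with $R=\ee$ for all $r\in[1/2,1]$. Second, with probability at least $3/4$, every function in the span of $s$ plain features has excess risk at least $1/(648\sqrt s)$.
\end{prop}

\subsubsection{Comparison with the Bound of Li (2021)}
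For plain RFF, Theorem~1 of \citet{li2021sharp} asserts that the excess risk is at most $2MR\lambda^r+O(1/\sqrt n)$ with probability $1-\delta$, provided that $s\ge12(\kappa^2/\lambda)\log(d(\lambda)/\delta)$. In Proposition~\ref{prop:gauss} we have $\kappa^2=2$ and $d(\lambda)\le2/\lambda$. For $s\ge2$ the condition is therefore met by $\delta=1/4$ and $\lambda=24\log s/s$. Two events of probability at least $3/4$ intersect, so letting $n\to\infty$ would give
\[
\frac1{648\sqrt s}\le2\ee\Big(\frac{24\log s}s\Big)^r .
\]
This is false for large $s$ whenever $r>1/2$.

The gap is in the proof of Theorem~3 of that paper (arXiv version). With $L_\lambda=L+\lambda I$ and an operator $E$ of norm at most $1/2$, it bounds $\|L_\lambda^{-1/2}(I+E)^{-1}L_\lambda^{-1/2}\fH\|$ by $2\|L_\lambda^{-1}\fH\|$. This step is not valid in general, because $E$ and $L$ need not commute. Corollary~\ref{cor:any} shows that the asserted count is nevertheless sufficient when $L$ has finite rank or exponentially decaying eigenvalues.

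\section{Conclusion}
We have determined, up to constants, the number of plain random features that the SVM and logistic regression need for the $O(1/\sqrt n)$ learning rate. For the SVM, regularity of the target reduces this number only when the spectrum also decays. A small mass near the margin reduces it for every kernel. Our lower bounds concern the surrogate risk of linear combinations of features, in the worst case over kernels and distributions. They do not rule out smaller counts for a particular kernel in fixed dimension, or for the misclassification error. The optimal counts for learning rates faster than $1/\sqrt n$ are also outside the scope of this paper.

\begin{thebibliography}{99}\small
\bibitem[Audibert and Tsybakov(2007)]{audibert2007} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35, 2007.
\bibitem[Bach(2017)]{bach2017} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR}, 18, 2017.
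\bibitem[Balcan et~al.(2006)]{balcan2006} M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. \emph{Machine Learning}, 65, 2006.
\bibitem[Chatalic et~al.(2022)]{chatalic2022} A. Chatalic, N. Schreuder, L. Rosasco, and A. Rudi. Nystr\"om kernel mean embeddings. \emph{ICML}, 2022.
\bibitem[Defilippis et~al.(2024)]{defilippis2024} L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
\bibitem[Furuta(1989)]{furuta1989} T. Furuta. Norm inequalities equivalent to L\"owner--Heinz theorem. \emph{Reviews in Mathematical Physics}, 1, 1989.
\bibitem[Koo et~al.(2008)]{koo2008} J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. \emph{JMLR}, 9, 2008.
\bibitem[Lanthaler and Nelsen(2023)]{lanthaler2023} S. Lanthaler and N. Nelsen. Error bounds for learning with vector-valued random features. \emph{NeurIPS}, 2023.
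\bibitem[Li(2021)]{li2021sharp} Z. Li. Sharp analysis of random Fourier features in classification. arXiv:2109.10623, 2021.
\bibitem[Li et~al.(2021)]{li2021towards} Z. Li, J.-F. Ton, D. Oglic, and D. Sejdinovic. Towards a unified analysis of random Fourier features. \emph{JMLR}, 22, 2021.
\bibitem[Mourtada and Rosasco(2022)]{mourtada2022} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360, 2022.
\bibitem[Oates et~al.(2017)]{oates2017} C. Oates, M. Girolami, and N. Chopin. Control functionals for Monte Carlo integration. \emph{JRSS B}, 79, 2017.
\bibitem[Rahimi and Recht(2007)]{rahimi2007} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[Rahimi and Recht(2008)]{rahimi2008} A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. \emph{NeurIPS}, 2008.
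\bibitem[Rudi and Rosasco(2017)]{rudi2017} A. Rudi and L. Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.
\bibitem[Schapire et~al.(1998)]{schapire1998} R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.
\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010} S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization}, 20, 2010.
\bibitem[Sridharan et~al.(2008)]{sridharan2008} K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. \emph{NeurIPS}, 2008.
\bibitem[Steinwart and Christmann(2008)]{steinwart2008} I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem[Sun et~al.(2018)]{sun2018} Y. Sun, A. Gilbert, and A. Tewari. But how does it work in theory? Linear SVM with random features. \emph{NeurIPS}, 2018.
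\bibitem[Wang(2026)]{wang2026} C. Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.
\bibitem[Wang and Feng(2024)]{wangfeng2024} C. Wang and X. Feng. Optimal kernel quantile learning with random features. \emph{ICML}, 2024.
\bibitem[Yashima et~al.(2021)]{yashima2021} S. Yashima, A. Nitanda, and T. Suzuki. Exponential convergence rates of classification errors on learning with SGD and random features. \emph{AISTATS}, 2021.
\end{thebibliography}

\appendix
\section{Notation \& Definition}
The symbol $\E$ integrates over a test point $z=(x,y)\sim P$. The symbols $\bE$ and $\bP$ refer to the features and the training set. For an operator, $\|\cdot\|$ is the operator norm. Given a target $f$, we abbreviate $\omega=\omega_f$ and $\Lambda=\Lambda_f$, and define
\[
\omega_z(t)=l'_+(y,f(x)+t)-l'_-(y,f(x)-t),\qquad
\Omega_z(u)=\int_0^u\omega_z(t)\,dt,\qquad
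T(\bar f)=\E\,\Omega_z\big(|\bar f(x)-f(x)|\big).
\]
The function $\omega_z$ is nondecreasing, takes values in $[0,2M]$ and has mean $\omega$. Hence $\Omega_z$ is convex and nondecreasing. Separating the cases $u\le t$ and $u>t$ gives
\begin{equation}\label{eq:Omega}
\Omega_z(u)\le t\,\omega_z(t)+2Mu^2/t\qquad(u\ge0,\ t>0).
\end{equation}
Restricting the integral that defines $\Lambda(t)$ to $[t,\infty)$ gives $t\,\omega(t)\le\ee\,\Lambda(t)$. If $l'$ is $H$-Lipschitz, then $\Omega_z(u)\le Hu^2$.

\section{Random Feature Approximation of the Target}
In this section we assume A.1 and let $f=L^rg$ with $r\in[1/2,1]$ and $\|g\|\le R$. We fix $m\ge1$ and $\lambda>0$, and draw $v_1,\dots,v_m,v_1',\dots,v_m'$ independently from $p$. Let $\cF$ be the $\sigma$-field generated by $v_1,\dots,v_m$.

\begin{theorem}\label{thm:approx}
There are a random function $\bar f=\sum_{i=1}^m(\alpha_i\psi_{v_i}+\alpha_{m+i}\psi_{v_i'})$, a decomposition $\bar f-f=e_1+e_2+e_3$, a random variable $W$, and an $\cF$-measurable $V\ge0$ with $\bE V\le\chi(m,\lambda)$, such that the following hold with $\sigma=\kappa\sqrt{V/m}$.
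\begin{itemize}
\item[(i)] $\bE\bar f=f$ and $\bE\|\alpha\|_2^2\le2B^2/m$.
\item[(ii)] $\bE\|e_1\|^2\le2\lambda\,\bE V$ and $\bE\|e_2+e_3\|^2\le\bE\sigma^2$.
\item[(iii)] $\bP(|e_2(x)|>u\mid\cF)\le3\,\ee^{-u/(2\sigma)}$ for every $x$ and $u>0$. The right side is read as $0$ if $\sigma=0$.
\item[(iv)] $|e_3(x)|\le W$ for every $x$, and $\bE W^2\le9\,\bE\sigma^2$.
\end{itemize}
\end{theorem}

We need two lemmas. The first says that regularity prevents the weight function of $f$ from concentrating on a small set of features.

\begin{lma}\label{lem:source}
There is $h\in L_2(p)$ such that $f=\int h(v)\psi_v\,dp(v)$ in $L_2(P_x)$ and, for every measurable $\varphi:\mathcal V\to[0,1]$,
\[
\int\varphi h^2\,dp\le B^2\Big(\int\varphi\,dp\Big)^{\varrho}.
\]
In particular, $\|h\|_{L_2(p)}\le B$.
\end{lma}
\begin{proof}
Define $S:L_2(P_x)\to L_2(p)$ by $(Su)(v)=\langle u,\psi_v\rangle$. Then $S^*S=L$, so $S=UL^{1/2}$ for a partial isometry $U$ whose initial space is the closure of the range of $L$. Put $h=UL^{\varrho/2}g$. Then $\int h\psi_v\,dp=S^*h=L^rg$.

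Let $A=U^*\varphi U$, where $\varphi$ acts by multiplication. We have $0\preceq A\preceq I$ and $\int\varphi h^2dp=\|A^{1/2}L^{\varrho/2}g\|^2$, which settles the case $\varrho=0$. Moreover,
\[
\|A^{1/2}L^{1/2}u\|^2=\int\varphi\,(Su)^2dp\le\kappa^2\|u\|^2\int\varphi\,dp .
\]
For $\varrho>0$, Lemma~\ref{lem:cordes} therefore gives
\[
\|A^{1/2}L^{\varrho/2}\|\le\|A^{\varrho/2}L^{\varrho/2}\|\le\|A^{1/2}L^{1/2}\|^\varrho\le\Big(\kappa^2\int\varphi\,dp\Big)^{\varrho/2}.\qedhere
\]
\end{proof}

The second lemma says that most features are well approximated by the first $m$. Define
\begin{equation}\label{eq:xi}
\xi(v)=\min_{c\in\mathbb R^m}\ \frac{\|\psi_v-\sum_{i=1}^mc_i\psi_{v_i}\|^2}{(m+1)\lambda}+\|c\|_2^2,
\end{equation}
and let $c(v)$ be the minimizer.

\begin{lma}\label{lem:loo}
$\bE\int\min\{1,\xi\}\,dp\le\min\{1,2d(\lambda)/m\}$.
\end{lma}
\begin{proof}
Write $\lambda'=(m+1)\lambda$. Solving the ridge problem \eqref{eq:xi} gives
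\[
\xi(v)=\Big\langle\psi_v,\Big(\sum_{i\le m}\psi_{v_i}\otimes\psi_{v_i}+\lambda'I\Big)^{-1}\psi_v\Big\rangle .
\]
Draw an independent $v_{m+1}\sim p$ and let $A=\sum_{i\le m+1}\psi_{v_i}\otimes\psi_{v_i}$. The Sherman--Morrison formula and exchangeability yield
\[
\bE\frac{\xi(v_{m+1})}{1+\xi(v_{m+1})}
=\bE\langle\psi_{v_{m+1}},(A+\lambda'I)^{-1}\psi_{v_{m+1}}\rangle
=\frac{\bE\Tr[A(A+\lambda'I)^{-1}]}{m+1}.
\]
Let $(u_j)$ be an orthonormal eigenbasis of $L$. The function $u\mapsto u/(u+\lambda')$ is concave. Apply Jensen's inequality first to the spectral measure of $A$ at $u_j$ and then to $\bE$. Since $\bE A=(m+1)L$, we get $\bE\langle u_j,A(A+\lambda'I)^{-1}u_j\rangle\le\mu_j/(\mu_j+\lambda)$. So the expected trace is at most $d(\lambda)$. Finally, $\min\{1,\xi\}\le2\xi/(1+\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $h$ from Lemma~\ref{lem:source}, identify $f$ with $\int h\psi_v\,dp$, and set
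\[
V=\int h^2\min\{1,\xi\}\,dp .
\]
Lemma~\ref{lem:source} with $\varphi=\bE\min\{1,\xi\}$, followed by Lemma~\ref{lem:loo}, gives $\bE V\le\chi(m,\lambda)$. With $K=\sqrt{mV}$, split $h=h_1+h_2+h_3$, where
\[
h_1=h\one\{\xi\le1\},\qquad h_2=h\one\{\xi>1,\ |h|\le K\},\qquad h_3=h\one\{\xi>1,\ |h|>K\}.
\]
These functions are determined by $\cF$. They satisfy $\int h_1^2\xi\,dp\le V$ and $\int(h_2^2+h_3^2)\,dp\le V$.

For a function $Z$ on $\mathcal V$ with values in a Hilbert space, put $\mathbb D[Z]=\frac1m\sum_jZ(v_j')-\int Z\,dp$. If $Z$ is square integrable and determined by $\cF$, then, given $\cF$, the variable $\mathbb D[Z]$ has mean zero and second moment at most $\frac1m\int\|Z\|^2dp$. Define
\[
\alpha_i=-\mathbb D[h_1c_i],\qquad\alpha_{m+i}=h(v_i')/m\qquad(1\le i\le m).
\]
Then $\bar f-f=\mathbb D[h\psi_v]-\sum_i\mathbb D[h_1c_i]\psi_{v_i}=e_1+e_2+e_3$, where
\[
e_1=\mathbb D\Big[h_1(v)\Big(\psi_v-\sum_ic_i(v)\psi_{v_i}\Big)\Big],\qquad
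e_2=\mathbb D[h_2\psi_v],\qquad e_3=\mathbb D[h_3\psi_v].
\]

(i) Each of the three terms has mean zero. By \eqref{eq:xi}, $\|c(v)\|_2^2\le\xi(v)\le1$ wherever $h_1\ne0$. So each half of $\alpha$ has expected squared norm at most $B^2/m$.

(ii) By \eqref{eq:xi}, $\bE[\|e_1\|^2\mid\cF]\le\frac{(m+1)\lambda}m\int h_1^2\xi\,dp\le2\lambda V$. Likewise, $\bE[\|e_2+e_3\|^2\mid\cF]\le\kappa^2V/m$.

If $V=0$, then $h_2=h_3=0$ almost everywhere, and (iii) and (iv) hold with $W=0$. Suppose now that $V>0$.

(iii) Given $\cF$, the variable $e_2(x)$ is a sum of independent centered terms. They are bounded by $2\kappa K/m=2\sigma$, and their total variance is at most $\sigma^2$. Since $\ee^u\le1+u+u^2$ for $|u|\le1$, we obtain $\bE[\exp(\pm e_2(x)/(2\sigma))\mid\cF]\le\ee^{1/4}$. The claim follows from Markov's inequality and $2\ee^{1/4}\le3$.

(iv) Let $W=\kappa\big(\mathbb D[|h_3|]+2\int|h_3|\,dp\big)$, which bounds $|e_3(x)|$ for every $x$. We have $\int|h_3|\,dp\le V/K=\sqrt{V/m}$, and $\mathbb D[|h_3|]$ has conditional second moment at most $V/m$. Thus $\bE[W^2\mid\cF]\le9\sigma^2$.
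\end{proof}

\section{From Approximation Error to Risk}
\begin{lma}\label{lem:first}
Assume A.1 and A.2. Let $b(z)$ be a measurable choice of subgradient of $l(y,\cdot)$ at $f(x)$. For every $\bar f\in L_2(P_x)$,
\[
\cE(\bar f)-\cE(f)\le\E[b\,(\bar f-f)]+T(\bar f).
\]
If $f=\fH$, then $b$ can be chosen so that $\E[b\fH]=0$ and $\E[b\psi_v]=0$ for $p$-almost every $v$. In that case, almost surely, $\cE(\bar f)-\cE(\fH)\le T(\bar f)$ for all $\bar f$ in the span of the sampled features.
\end{lma}
\begin{proof}
The numbers $b(z)$, $l'_+(y,f(x)+t)$ and $l'_-(y,f(x)-t)$ lie in an interval of length $\omega_z(t)$. Integrating the derivative from $f(x)$ to $\bar f(x)$ gives the first claim.

The functional $u\mapsto\E\,l(y,u(z))$ is convex and continuous on $L_2(P)$, and $\fH$ minimizes it over the closure of the subspace $\cH$. By the subdifferential sum rule, it has a subgradient $b\in L_2(P)$ at $\fH$ that is orthogonal to $\cH$. Test the subgradient inequality with $\fH+c\one_A$, for rational $c$ and measurable $A$. This shows that $b(z)$ is a subgradient of $l(y,\cdot)$ at $\fH(x)$ for almost every $z$. Finally, let $\eta(v)=\E[b\psi_v]$. The function $\int\eta(v)\psi_v\,dp$ belongs to $\cH$, so orthogonality gives $\int\eta^2dp=0$.
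\end{proof}

\begin{lma}\label{lem:T}
Let $\bar f$ be as in Theorem~\ref{thm:approx}. There is $T'\ge0$ with $\bE[T'\mid\cF]\le\Lambda(6\sigma)$ such that, for every $t>0$,
\[
T(\bar f)\le t\,\omega(t)+\frac{6M\|e_1\|^2}t+W\omega(3W)+T'.
\]
\end{lma}
\begin{proof}
By convexity, $\Omega_z(|\bar f-f|)\le\frac13\big[\Omega_z(3|e_1|)+\Omega_z(3|e_2|)+\Omega_z(3W)\big]$. Bound the first term by \eqref{eq:Omega} and the third by $\Omega_z(3W)\le3W\omega_z(3W)$, and apply $\E$. The remaining term is $T'=\frac13\E\,\Omega_z(3|e_2(x)|)$. By Fubini's theorem and Theorem~\ref{thm:approx}(iii),
\[
\bE[T'\mid\cF]=\frac13\,\E\int_0^\infty\omega_z(u)\,\bP\big(3|e_2(x)|>u\mid\cF\big)\,du\le\Lambda(6\sigma).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Related Statements}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $J$ disjoint groups of $2m$ features, and apply Theorem~\ref{thm:approx} with $f=\fH$ in each group. Since $\bE\sigma^2\le\kappa^2\chi/m\le t^2/2500$, Markov's inequality gives, in each group,
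\begin{gather*}
\bP(6\sigma>t)+\bP(3W>t)\le\frac{36+81}{2500}<\frac1{20},\qquad
\bP\big(6\sigma\le t,\ T'>15\Lambda(t)\big)\le\frac1{15},\\
\bP\big(\|e_1\|^2>30\lambda\chi\big)\le\frac1{15},\qquad
\bP\big(\|\alpha\|_2^2>30B^2/m\big)\le\frac1{15}.
\end{gather*}
Call the group good if none of these events occurs. This has probability at least $3/4$. In a good group, Lemmas~\ref{lem:first} and~\ref{lem:T} and the inequality $t\omega(t)\le\ee\Lambda(t)$ give
\[
\cE(\bar f)-\cE(\fH)\le\tfrac43t\,\omega(t)+15\Lambda(t)+\frac{180M\lambda\chi}t\le19\Lambda(t)+\frac{180M\lambda\chi}t=:\epsilon .
\]
By Hoeffding's inequality, the number $J'$ of good groups is at least $J/2$ with probability at least $1-\ee^{-J/8}\ge1-\delta/2$. On this event, write the average of their functions $\bar f$ as $\phi_{1,s}^\top\beta$. By convexity its excess risk is at most $\epsilon$. The groups are disjoint and $s\le4mJ$, so
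\[
\|\beta\|_2^2\le s\cdot\frac{30B^2}{mJ'}\le240B^2 .
\]
Apply Lemma~\ref{lem:erm} conditionally on the features, with $\ell=\log(2/\delta)$. With total probability at least $1-\delta$,
\[
\cE(\tilde f^\nu)-\cE(\fH)\le\epsilon+240\nu B^2+\frac{M^2\kappa^2(8+4\ell)}{\nu n}.
\]
Since $8+4\ell\le16\ell$, substituting $\nu$ proves \eqref{eq:main}.

If $l'$ is $H$-Lipschitz, take $\lambda=\kappa^2/m$. Theorem~\ref{thm:approx}(ii) gives $\bE T(\bar f)\le H\,\bE\|\bar f-\fH\|^2\le6H\kappa^2\chi/m$. Now call a group good if $T(\bar f)\le48H\kappa^2\chi/m$ and $\|\alpha\|_2^2\le30B^2/m$. This has probability at least $1-\frac18-\frac1{15}>\frac34$, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of the second claim of Corollary~\ref{cor:any}]
The preceding proof is valid with any positive number $\chi\ge\bE V$. Take $\lambda=\kappa^2/m$. By Lemma~\ref{lem:loo}, for every $K>0$,
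\[
\bE V\le2K^2\,\frac{d(\kappa^2/m)}m+\int h^2\one\{|h|>K\}\,dp .
\]
Since $\sum_j\mu_j\le\kappa^2$, dominated convergence gives $d(\kappa^2/m)/m=\sum_j\mu_j/(m\mu_j+\kappa^2)\to0$. Hence $\bE V\to0$ as $m\to\infty$, and the first two terms of \eqref{eq:main} can be made $o(m^{-1/2})$. The least $m$ for which their sum is at most $n^{-1/2}$ is therefore $o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lev}]
We have $\tau_\lambda/q_\lambda\le2d(\lambda)\le2Qs/(C_0\log s)$. So for large $C_0$, Lemma~\ref{lem:bach} applies with confidence $1-\delta/2$. Together with Lemma~\ref{lem:source}, it provides $\bar f=\phi_{q_\lambda,s}^\top\beta$ with $\|\beta\|_2\le2B$ and $\|\bar f-\fH\|^2\le4\lambda B^2$. By Lemma~\ref{lem:first} and \eqref{eq:Omega}, the excess risk of $\bar f$ is at most $Gt^{1+a}+8MB^2\lambda/t$, and we take $t=\lambda^{1/(2+a)}$. For the logistic loss it is at most $\frac14\|\bar f-\fH\|^2\le\lambda B^2$. Since $q_\lambda\ge1/2$, Lemma~\ref{lem:erm} applies with $\sqrt2\kappa$ in place of $\kappa$ and $\ell=\log(2/\delta)$. This completes the proof.
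\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
Apply Theorem~\ref{thm:approx} to $f$ and the first $2m$ features. Use Lemma~\ref{lem:first} with $b(z)=l'_+(y,f(x))$. Because $\bE\bar f=f$, the linear term has mean zero, so $\bE\,\cE(\bar f)-\cE(f)\le\bE T(\bar f)$.

For $a\le1$ we have $\Lambda(u)\le G\,\Gamma(1+a)u^{1+a}\le Gu^{1+a}$. Since $1+a\le2$ and $\bE\sigma^2\le t^2/2500$, Jensen's inequality gives
\[
\bE[W\omega(3W)]+\bE\Lambda(6\sigma)\le G\big[(9t/50)^{1+a}+(6t/50)^{1+a}\big]\le Gt^{1+a}.
\]
Lemma~\ref{lem:T} now yields $\bE T(\bar f)\le2Gt^{1+a}+12M\lambda\chi/t$. Writing $\bar f=\phi_{1,s}^\top\beta$, we have $\bE\|\beta\|_2^2\le2B^2s/m\le6B^2$. The bound in expectation of Lemma~\ref{lem:erm} adds at most $6\nu B^2+12M^2\kappa^2/(\nu n)=18M\kappa B/\sqrt n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
All four bounds come from one family of problems. In it, a component of the target is carried only by certain rare features, and these features are noisy exactly on the examples near the margin.

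\paragraph{The construction.}
The parameters are an integer $D\ge1$ and numbers $w,\varepsilon\in(0,\frac12]$, $\eta\in(0,1]$ and $t>0$. Put $\Delta=w^r\eta/\sqrt D\le1$. We require
\begin{equation}\label{eq:cond}
\frac{w\eta^2\varepsilon}D\le D^{-1/\gamma},\qquad t\le\frac\Delta{24},\qquad\varepsilon=\frac{t^a}2 .
\end{equation}
The input $x=(\iota,\zeta,x_0,x_1,\dots,x_D)$ has independent coordinates. The first is Bernoulli with mean $\varepsilon$, and the others are uniform on $\{-1,1\}$. Let $\bar x=\frac1D\sum_{j=1}^Dx_j$, and define
\[
F=\iota(1+t\zeta)+\frac{1-\iota}2,\qquad
\psi_0=F-w^rx_0,\qquad
\psi_j=x_0+\eta\,\iota\,(x_j-\bar x)\quad(1\le j\le D).
\]
The measure $p$ gives mass $1-w$ to the index $0$ and mass $w/D$ to each other index. We have $F\in[\frac12,\frac32]$ and $|\psi_j|\le3$ for all $j\ge0$, so A.1 holds. The space $\cH$ is the span of the features, and it contains $F=\psi_0+\frac{w^r}D\sum_{j\ge1}\psi_j$.

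\paragraph{Spectrum.}
The functions $F,x_0,\iota x_1,\dots,\iota x_D$ are orthogonal, and $\sum_{j\ge1}(x_j-\bar x)=0$. Therefore
\[
L=(1-w)\,\psi_0\otimes\psi_0+w\,x_0\otimes x_0+\frac{w\eta^2\varepsilon}D\,\Pi,
\]
where $\Pi$ is the orthogonal projection onto the span of the functions $\iota(x_j-\bar x)$. This span has dimension $D-1$ and is orthogonal to $F$ and $x_0$. By \eqref{eq:cond}, the nonzero spectrum consists of two eigenvalues at most $9$ and $D-1$ eigenvalues at most $D^{-1/\gamma}$. Since $\mu/(\mu+\lambda)\le(\mu/\lambda)^\gamma$, A.5 holds with $Q=19$.

\paragraph{Regularity.}
Let $g_0=F/((1-w)\|F\|^2)$ and $g_1=w^{-1}(x_0+w^rF/\|F\|^2)$. The formula for $L$ gives $Lg_0=\psi_0$ and $Lg_1=x_0$, and we have $\|g_0\|\le4$ and $\|g_1\|\le3/w$. Thus $F=\psi_0+w^rx_0=L^rg$ with $g=L^{1-r}(g_0+w^rg_1)$. H\"older's inequality in the eigenbasis gives $\|L^{1-r}u\|\le\|Lu\|^{1-r}\|u\|^r$. Hence
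\[
\|g\|\le3^{1-r}4^r+w^r(3/w)^r\le7 .
\]

\paragraph{Approximation error.}
Call $f=\sum_{j=0}^D\alpha_j\psi_j$ \emph{sparse} if at most $D/2$ of $\alpha_1,\dots,\alpha_D$ are nonzero. Let $A=\sum_{j\ge1}\alpha_j$. On $\{\iota=1\}$,
\begin{equation}\label{eq:diff}
f-F=(\alpha_0-1)(1+t\zeta)+N,\qquad N=(A-w^r\alpha_0)\,x_0+\eta\sum_{j=1}^D\Big(\alpha_j-\frac AD\Big)x_j .
\end{equation}
The variable $N$ is symmetric and independent of $(\iota,\zeta)$. If $f$ is sparse, the indices with $\alpha_j=0$ and the Cauchy--Schwarz inequality give
\[
\E N^2\ge(A-w^r\alpha_0)^2+\frac{\eta^2A^2}{2D}\ge\frac{w^{2r}\alpha_0^2}{1+2D/\eta^2}\ge\frac{\alpha_0^2\Delta^2}3 .
\]
As $N$ is a Rademacher sum, $\E N^4\le3(\E N^2)^2$. H\"older's inequality then gives $\E|N|\ge(\E N^2/3)^{1/2}\ge|\alpha_0|\Delta/3$. One of $|\alpha_0|$ and $|\alpha_0-1|$ is at least $1/2$, so every sparse $f$ satisfies
\begin{equation}\label{eq:far}
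\max\{|\alpha_0-1|,\ \E|N|\}\ge\Delta/6 .
\end{equation}

\paragraph{Hinge loss.}
On $\{\iota=1\}$ let $y=1$. On $\{\iota=0\}$ let $y$ be independent of the other coordinates, with mean $-\varepsilon(1-t)/(1-\varepsilon)\in[-1,0]$. The function $b=-y\one\{yF<1\}$ is a subgradient of the loss at $F$. By independence it is orthogonal to $x_0$ and to every $\iota x_j$. Also,
\[
\E[bF]=-\frac\varepsilon2(1-t)+\frac{1-\varepsilon}2\cdot\frac{\varepsilon(1-t)}{1-\varepsilon}=0 .
\]
So $b$ is orthogonal to $\cH$, and for every $f\in\cH$,
\[
\cE(f)-\cE(F)=\E\big[l(y,f)-l(y,F)-b\,(f-F)\big].
\]
The integrand is nonnegative. Thus we may take $\fH=F$, and A.3 holds with $R=7$. The profile $\omega_F(u)$ equals $0$ for $u<t$, equals $\varepsilon\le u^a$ for $t\le u<\frac12$, and is at most $1\le(2u)^a$ for $u\ge\frac12$. So A.4 holds with $G=2^a$.

On $\{\iota=1\}$ the integrand equals $(-\zeta(f-F)-t)_+$. Keep only a value of $\zeta$ for which $-\zeta(\alpha_0-1)\ge0$. For sparse $f$, the symmetry of $N$ and \eqref{eq:cond}--\eqref{eq:far} give
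\begin{equation}\label{eq:hinge}
\cE(f)-\cE(F)\ge\frac\varepsilon2\Big[\E\big(\tfrac12|\alpha_0-1|+N\big)_+-t\Big]
\ge\frac\varepsilon2\Big[\frac\Delta{12}-t\Big]\ge\frac{t^{1+a}}4 .
\end{equation}
Here we used $\E(u+N)_+\ge\max\{u,\frac12\E|N|\}$ for $u\ge0$.

\paragraph{Logistic loss.}
Let $P(y=1\mid x)=1/(1+\ee^{-F(x)})$. Then $F$ minimizes the conditional risk at every $x$, so again $\fH=F$. The conditional risk is convex, and its second derivative is at least $1/15$ on $[-\frac12,\frac52]$. Hence the conditional excess risk is at least $\Upsilon(|f-F|)/15$. Here $\Upsilon$ is the convex function equal to $u^2/2$ for $u\le1$ and to $u-\frac12$ for $u>1$. By \eqref{eq:diff} and symmetry, $\E[\,|f-F|\mid\iota=1]\ge\max\{|\alpha_0-1|,\E|N|\}$. For sparse $f$, Jensen's inequality and \eqref{eq:far} give
\begin{equation}\label{eq:logit}
\cE(f)-\cE(F)\ge\frac\varepsilon{15}\,\Upsilon(\Delta/6)=\frac{\varepsilon\Delta^2}{1080}.
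\end{equation}

\paragraph{Parameters for (i).}
Write $\theta=\tp$ and choose
\[
t=\frac{s^{-\theta/2}}{288},\qquad\varepsilon=\frac{t^a}2,\qquad
D=\big\lfloor\min\{s,s^{\gamma+a\gamma\theta/2}\}\big\rfloor,\qquad w=\frac D{8s},\qquad\eta=1 .
\]
Then $w\eta^2\varepsilon/D\le s^{-1-a\theta/2}\le D^{-1/\gamma}$. By \eqref{eq:fix},
\[
\Delta^2=\frac{(D/s)^\varrho}{8^{2r}s}\ge\frac{\min\{1,s^{\gamma+a\gamma\theta/2-1}\}^\varrho}{128\,s}=\frac{s^{-\theta}}{128}.
\]
So \eqref{eq:cond} holds. Among $s$ plain draws, the expected number of nonzero indices is $sw=D/8$. By Markov's inequality, with probability at least $3/4$ there are at most $D/2$ of them. On this event every function in the span is sparse, and \eqref{eq:hinge} proves (i).

\paragraph{Parameters for (ii).}
Write $\theta=\tw$ and choose
\[
t=\frac{s^{-\theta/2}}{48\cdot2^{1/(2\gamma)}},\qquad\varepsilon=\frac{t^a}2,\qquad
D=2s,\qquad w=\frac12,\qquad\eta^2=\min\{1,D^{1-1/\gamma}s^{a\theta/2}\}.
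\]
The first condition in \eqref{eq:cond} follows from $\varepsilon\le s^{-a\theta/2}$. Since $\theta\ge1$ and $\theta\ge1/\gamma-a\theta/2$,
\[
\Delta^2\ge\tfrac14\min\{D^{-1},D^{-1/\gamma}s^{a\theta/2}\}\ge2^{-2-1/\gamma}s^{-\theta},
\]
which gives the second condition. Every combination of $s$ features is sparse, so \eqref{eq:hinge} proves (ii).

For the logistic loss, use the same two choices with $a=0$. Then $\varepsilon=1/2$, $\tp=\theta_0$ and $\tw=1/\gamma$, and \eqref{eq:logit} gives both claims. \qed

\section{Proof of Proposition~\ref{prop:gauss}}
\begin{proof}
Let $P_x$ be uniform on the standard basis of $\mathbb R^D$, and let $P(y=1\mid x)=3/4$. The conditional risk $\frac34(1-u)_++\frac14(1+u)_+$ exceeds its value at $u=1$ by at least $|u-1|/4$. The constant function $1$ is an eigenfunction of $L$, with eigenvalue $\ee^{-1}+(1-\ee^{-1})/D\ge\ee^{-1}$. So $\fH=1$ on the support, and A.3 holds with $R=\ee$. The excess risk of $f=\sum_{i=1}^s\alpha_i\cos(w_i^\top x+b_i)$ is at least
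\begin{equation}\label{eq:gauss}
\frac1{4D}\sum_{j=1}^D\Big|-1+\sum_{i=1}^s\alpha_i\cos(w_{ij}+b_i)\Big| .
\end{equation}

Condition on the phases $b_i$. The vectors $(\cos(w_{ij}+b_i))_{i\le s}$, for $j=1,\dots,D$, are independent copies of a vector $Z$. Its coordinates are independent, lie in $[-1,1]$, and have variance $\frac12(1-\ee^{-1})(1-\ee^{-1}\cos2b_i)\ge\frac16$. For $\alpha_0\in\mathbb R$ and $\alpha\in\mathbb R^s$, put $X=\alpha_0+\alpha^\top Z$ and $Y=X-\bE X$. Then $\bE Y^2\ge\|\alpha\|_2^2/6$ and $\bE Y^4\le7\|\alpha\|_2^4$. H\"older's inequality gives $\bE|Y|\ge\|\alpha\|_2/40$, and so $\bE|X|\ge\|\alpha\|_2/80$. It follows that
\[
|\alpha_0|\le|\bE X|+\sqrt s\,\|\alpha\|_2\le81\sqrt s\ \bE|X| .
\]
In particular, $(\alpha_0,\alpha)\mapsto\bE|X|$ is a norm on $\mathbb R^{s+1}$.

The empirical version of this norm, based on the $D$ copies, is $\sqrt{s+1}$-Lipschitz. By the law of large numbers it therefore converges almost surely, uniformly on the unit sphere, as $D\to\infty$. By homogeneity, the probability that it is at least $\frac12\bE|X|$ for all $(\alpha_0,\alpha)$ tends to one. Dominated convergence shows that this remains true after averaging over the phases. Choose $D$ so that this probability is at least $3/4$, and take $\alpha_0=-1$. On this event, \eqref{eq:gauss} is at least $1/(648\sqrt s)$ for every $\alpha$.
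\end{proof}

\section{Auxiliary Results}
The first lemma is a version of a result of \citet{sridharan2008}. We include a short proof.

\begin{lma}\label{lem:erm}
Assume A.2, and fix features with $\|\phi_{q,s}(x)\|_2\le\kappa$ for all $x$. Let $\Phi(\beta)=\cE(\phi_{q,s}^\top\beta)+\nu\|\beta\|_2^2$. For every $\ell>0$, with probability at least $1-\ee^{-\ell}$,
\[
\cE(\tilde f^\nu)\le\min_\beta\Phi(\beta)+\frac{M^2\kappa^2(8+4\ell)}{\nu n}.
\]
The same inequality holds in expectation with $12$ in place of $8+4\ell$.
\end{lma}
\begin{proof}
Let $\beta^*$ minimize $\Phi$, and let $\Phi_n$ be the objective in \eqref{eq:est}. Put $\epsilon=M\kappa(2+\sqrt{2\ell})/\sqrt n$ and $\rho=\epsilon/\nu$. Consider
\[
Z=\sup_{\|\beta-\beta^*\|_2\le\rho}\big[(\Phi-\Phi_n)(\beta)-(\Phi-\Phi_n)(\beta^*)\big].
\]
Symmetrization and contraction give $\bE Z\le2M\kappa\rho/\sqrt n$. Changing one example changes $Z$ by at most $2M\kappa\rho/n$. By McDiarmid's inequality, $Z\le\rho\epsilon$ with probability at least $1-\ee^{-\ell}$.

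On this event, strong convexity of $\Phi$ gives $\Phi_n(\beta)-\Phi_n(\beta^*)\ge\nu\rho^2-\rho\epsilon=0$ on the boundary of the ball. Since $\Phi_n$ is strictly convex, its minimizer lies in the ball. Hence $\Phi(\tilde\beta^\nu)-\Phi(\beta^*)\le Z\le\epsilon^2/\nu$. The first claim follows from $(2+\sqrt{2\ell})^2\le8+4\ell$, and the second by integrating the tail.
\end{proof}

\begin{lma}[Cordes inequality; see \citealp{furuta1989}]\label{lem:cordes}
If $X$ and $Y$ are bounded positive semidefinite operators on a Hilbert space and $0<\varrho\le1$, then $\|X^\varrho Y^\varrho\|\le\|XY\|^\varrho$.
\end{lma}

\begin{lma}[\citealp{bach2017}, Proposition~1]\label{lem:bach}
Let $\bar d=\sup_v\tau_\lambda(v)/q(v)$ and $s\ge5\bar d\log(16\bar d/\delta)$. With probability at least $1-\delta$, for every $f$ with $\|f\|_\cH\le1$ there is $\beta\in\mathbb R^s$ such that $\|\beta\|_2^2\le4$ and $\|\phi_{q,s}^\top\beta-f\|^2\le4\lambda$.
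\end{lma}

\end{document}
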